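# Few Constraints, Large Gaps – Lower Bounds for Semidefinite Relaxations of Balanced Graph Cuts

Claude

*Autonomous unpublished manuscript*

## Abstract

Hein and Setzer introduced tight but non-convex relaxations of balanced graph cuts because the spectral relaxation is loose, while the best known semidefinite relaxation has cubically many constraints. We prove that this trade-off is unavoidable for semidefinite program (SDP) relaxations whose constraints are fixed before the edge and vertex weights are known. For $0<\delta\le1$, every SDP relaxation of the cut cone on $n$ vertices with $O(n^{3-\delta})$ linear constraints underestimates the normalized cut of some weighted tree by a factor $n^{\delta/16-o(1)}$. This holds even if its matrix variable has order $\exp(n^{o(1)})$. Conversely, that many constraints suffice for a factor $O(n^\delta\log n)$.

We also treat programs of the same order which are designed for one balancing function, and in which the edge weights enter only linearly in the objective. For the Cheeger cut and the ratio cut with unit vertex weights, $O(n^{2-\delta})$ constraints force a gap $n^{\delta/13-o(1)}$. The same bound holds for the linearized balancing function used in the RatioDCA, where the threshold $n^2$ is sharp. No complexity assumption is used.

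## 1 Introduction

Relaxations of balanced graph cuts differ widely in cost and quality. The spectral relaxation is an eigenproblem, but it can be off by a polynomial factor, and so can the cuts obtained by thresholding many or even all eigenvectors of the graph Laplacian [9, 10]. The linear program of Leighton and Rao [13] and the semidefinite program of Arora, Rao and Vazirani [2] lose only $O(\log n)$ and $O(\sqrt{\log n})$, but they impose triangle inequalities on all triples of vertices. Hein and Setzer [11] single out this number of constraints as the obstacle to using [2] in practice. Their alternative is a tight relaxation based on the total variation, for a large class of balancing functions and arbitrary vertex weights. The price is convexity: their algorithm, the RatioDCA, improves a given partition or stops, and they prove no approximation guarantee. It is natural to ask whether one can recover convexity with few constraints by accepting a moderate loss of tightness.

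In this paper we give a negative answer for semidefinite programs. Let $k$ be the number of linear constraints, $m$ the order of the matrix variable, and $\alpha$ the worst-case factor between the optimal balanced cut and the relaxation. Suppose first that the feasible cone depends neither on the edge weights nor on the vertex weights, as in the three convex relaxations above. We prove that for the normalized cut

$$\alpha^{16}\,(k+n^2)\,\log^3(mn)=\Omega(n^3).$$

Thus a subpolynomial gap needs essentially as many constraints as there are triangle inequalities, unless $m$ is exponential in a power of $n$.

Suppose next that the program is tailored to one balancing function, for instance the Cheeger cut with unit vertex weights. Its constraints are still independent of the edge weights, and its objective is linear in them. Then

$$\alpha^{13}\,(k+n)\,\log^2(mn)=\Omega(n^2).$$

This bound also applies to the convex problem which decides whether the RatioDCA stops. The total variation solves that problem exactly with one constraint per pair of vertices. For $m=\exp(n^{o(1)})$, any polynomial saving in constraints costs a polynomial factor in quality.

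Earlier lower bounds for general formulations concern the number of inequalities of a linear program or the order of a semidefinite program [16, 8, 6, 12]. For sparsest cut with general demands, small constant factors are ruled out in [5]. Bounds of that type cannot give polynomial gaps, because the program of [2] has polynomial order. A gap close to $\sqrt{\log n}$ for that particular program has been reported in [15]. We are not aware of an earlier polynomial gap for general semidefinite relaxations in terms of the number of constraints.

## 2 Semidefinite Programs, Duality and Squares of Matrix Polynomials

This section fixes the notation and provides the tools needed later. We regard the edge weights of a graph on $V$, $|V|=n$, as a non-negative vector $W=(w_{ij})$ indexed by pairs. The cut vector $\chi_A$ has entry one on the pairs separated by $A\subset V$ and zero elsewhere, so that $\mathrm{cut}(A,\overline A)=\langle W,\chi_A\rangle$. For a symmetric, non-negative balancing function $\hat S$ we put

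$$\phi^*(W)=\min_{A:\ \hat S(A)>0}\frac{\mathrm{cut}(A,\overline A)}{\hat S(A)}.$$

We write $[\ell]=\{1,\dots,\ell\}$ and $\langle Q,X\rangle=\operatorname{tr}(Q^TX)$. Logarithms are natural and expectations are with respect to uniform distributions.

**Definition 2.1** *A semidefinite program of **order** $m$ with $k$ **constraints** is a problem*

$$\inf\{\langle M,X\rangle \mid X\succeq0,\ \langle C_a,X\rangle=b_a,\ a=1,\dots,k\},\tag{1}$$

*where all matrices are symmetric of size $m\times m$.*

An inequality counts as one constraint, with its slack placed on the diagonal of $X$. Several semidefinite blocks and non-negative scalar variables need no constraints, since one can take all data block diagonal. Free variables are differences of non-negative ones. We use conic duality and separation in the following form.

**Proposition 2.1 (see [3])**

1. *If (1) has a positive definite feasible point and finite value $\lambda$, then there is $u\in\mathbb R^k$ with $M-\sum_au_aC_a\succeq0$ and $\langle u,b\rangle=\lambda$.*
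2. *If a non-empty convex set $\mathcal Z\subset\mathbb R^J$, with $J$ finite, contains no vector whose entries are all negative, then there is a probability vector $g$ with $\langle g,z\rangle\ge0$ for all $z\in\mathcal Z$.*

Given finitely many feasible points, not all zero, we can restrict the program to matrices supported on the range of their sum. We call this *compression*. It retains the given points, enlarges neither $m$, $k$ nor the feasible set, and makes the average of the points positive definite.

We also use the following standard fact. If $\Omega\succeq0$ and $-\Omega\preceq Q\preceq\Omega$, then

$$Q=\Omega^{1/2}\tilde Q\,\Omega^{1/2}\quad\text{with}\quad\tilde Q=\Omega^{-1/2}Q\,\Omega^{-1/2},\quad\|\tilde Q\|\le1,\tag{2}$$

where $\Omega^{-1/2}$ is the pseudo-inverse of $\Omega^{1/2}$.

For a sign vector $x$ let $x_U=\prod_{i\in U}x_i$. A matrix polynomial of degree at most $d$ is a map $R(x)=\sum_{|U|\le d}x_UR[U]$. Let $\Sigma_d$ be the set of maps $Y(x)=R(x)R(x)^T$, where $R$ has degree at most $d$, has $m$ rows, and has any number of columns. It is a convex cone.

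Lee, Raghavendra and Steurer [12] showed that a bounded test of low degree cannot distinguish a family of positive semidefinite matrices from a suitable square of low degree. The next lemma is a one-sided variant of their principle, for which we give a direct proof.

**Lemma 2.1** *Let $0<\eta\le\Lambda$ and $\Omega\succeq0$. Let $H$ be a symmetric $m\times m$ matrix polynomial of degree at most $q$ with $-\Lambda\Omega\preceq H(x)\preceq\Lambda\Omega$ for all $x$. Put*

$$r=\Big\lceil\sqrt{\Lambda/\eta}\,\log(2m\Lambda^2/\eta^2)\Big\rceil .$$

*If $\mathbb E_x\langle H(x),Y(x)\rangle\ge0$ for all $Y\in\Sigma_{qr}$, then $\mathbb E_x\langle H(x),X_x\rangle\ge-3\eta$ for every family of matrices $X_x\succeq0$ with $\langle\Omega,X_x\rangle\le1$.*

**Proof:** The eigenvalues of $\tilde H(x)=\Omega^{-1/2}H(x)\Omega^{-1/2}$ lie in $[-\Lambda,\Lambda]$. Let $\tau(t)$ be the Chebyshev polynomial of degree $r$ evaluated at $1-2(t+\eta)/(\Lambda+\eta)$. Then $|\tau|\le1$ on $[-\eta,\Lambda]$. For $t\le-2\eta$ the argument is at least $1+\eta/\Lambda$, and hence

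$$\tau(t)^2\ge\tfrac14\big(1+\sqrt{\eta/\Lambda}\big)^{2r}\ge\tfrac14e^{r\sqrt{\eta/\Lambda}}\ge\frac{m\Lambda^2}{2\eta^2}.$$

Thus $t\,\tau(t)^2\le\Lambda$ on $[-\Lambda,\Lambda]$, and $t\,\tau(t)^2\le-m\Lambda^2/\eta$ for $t\le-2\eta$.

Let $\rho$ be the probability that $\tilde H(x)$ has an eigenvalue at most $-2\eta$. The assumption, applied to $R=\Omega^{-1/2}\tau(\tilde H)$, gives

$$0\le\mathbb E_x\operatorname{tr}\big(\tilde H\,\tau(\tilde H)^2\big)\le m\Lambda-\rho\,m\Lambda^2/\eta,$$

so $\rho\le\eta/\Lambda$. By (2), $\langle H(x),X_x\rangle=\langle\tilde H(x),\Omega^{1/2}X_x\Omega^{1/2}\rangle$. The second matrix is positive semidefinite with trace at most one. The expectation is therefore at least $-2\eta-\rho\Lambda\ge-3\eta$. □

## 3 Certificates of Low Dimension

A good relaxation has a dual certificate for every copy of a small graph inside $V$. If it has few constraints, all these certificates lie in a linear space of small dimension. In this section we show that such certificates behave, on most copies, as if they could inspect only a few vertices at a time.

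Let $\mathcal N$ be a disjoint union of $h$ blocks of size $N$, and let $x\in\{\pm1\}^{\mathcal N}$. A *placement* is an injective map $\iota:[\ell]\to\mathcal N$ whose image lies in one block. Note that $x\circ\iota\in\{\pm1\}^\ell$.

**Definition 3.1** *A system of vectors $(y_T)_{T\subset[\ell]}$ with $\|y_T\|\le\|y_\emptyset\|=1$ is **consistent below $q$** if*

$$\langle y_T,y_{T'}\rangle=\langle y_{T\triangle T'},y_\emptyset\rangle\qquad\text{whenever }|T\cup T'|<q.$$

*For $p\in\{\pm1\}^\ell$ and $I\subset[\ell]$ with $|I|\le2$ we define*

$$\mu(p)=\sum_{|T|<q}\langle y_T,y_\emptyset\rangle\,p_T,\qquad\nu_I(p)=\Big\|\sum_{T\subset I}p_T\,y_T\Big\|^2.$$

For $\ell\ge2$ one has

$$\mathbb E\mu=1,\qquad|\mu|\le2\ell^{q-1},\qquad0\le\nu_I\le16,\qquad1\le\mathbb E\nu_I\le4.$$

Let $Y=RR^T\in\Sigma_d$ and $\overline Y=\mathbb E_xY(x)$. For a placement $\iota$ we expand

$$R(x)=\sum_{T\subset[\ell]}x_{\iota(T)}R^\iota_T(x),$$

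where $R^\iota_T$ does not depend on the variables in the image of $\iota$. We put $Y^\iota_{TT'}=\mathbb E_x\,R^\iota_T(R^\iota_{T'})^T$. For every function $\psi$ on $\{\pm1\}^\ell$ it follows that

$$\mathbb E_x\big[\psi(x\circ\iota)Y(x)\big]=\sum_{T,T'}\mathbb E_p\big[\psi(p)\,p_Tp_{T'}\big]\,Y^\iota_{TT'}.\tag{3}$$

**Lemma 3.1** *Let $N\ge2\ell$, $\Omega\succeq0$ and $-\Omega\preceq Q\preceq\Omega$. For $I,T,T'\subset[\ell]$,*

$$\mathbb E_\iota\big[\langle Q,Y^\iota_{TT'}\rangle^2\ \big|\ \iota|_I\big]\le(4d/N)^{|(T\cup T')\setminus I|}\,\langle\Omega,\overline Y\rangle^2.$$

*If $I=\emptyset$ and $T\cup T'\ne\emptyset$, the right-hand side can be divided by $h$.*

**Proof:** The numbers $a_U=\langle\Omega,R[U]R[U]^T\rangle$ are non-negative and sum to $\langle\Omega,\overline Y\rangle$. By (2) and the Cauchy–Schwarz inequality,

$$\langle Q,Y^\iota_{TT'}\rangle^2\le\langle\Omega,Y^\iota_{TT}\rangle\langle\Omega,Y^\iota_{T'T'}\rangle=\sum_{\iota^{-1}(U)=T,\ \iota^{-1}(U')=T'}a_Ua_{U'}.$$

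A pair $(U,U')$ occurs only if $\iota(T\cup T')\subset U\cup U'$, and the latter set has at most $2d$ elements. Reveal the values of $\iota$ on $(T\cup T')\setminus I$ one by one. Each is uniform on at least $N-\ell\ge N/2$ elements, so it lies in $U\cup U'$ with conditional probability at most $4d/N$. If $I=\emptyset$, the first value is uniform on all $hN$ elements. □

We can now state the main technical result. In it, $I$ ranges over the subsets of $[\ell]$ of size at most two.

**Theorem 3.1** *For every integer $q\ge2$ there is $c_q>0$ with the following property. Let $\ell\ge4$, $0<\epsilon\le1$, and let $(y_T)$ be consistent below $q$. Let $P_\iota$, $G_{I,\iota}$ and $X_x$ be symmetric $m\times m$ matrices such that*

1. *$G_{I,\iota}\succeq0$, $X_x\succeq0$ and $P_\iota+\sum_IG_{I,\iota}\succeq0$,*
2. *the $P_\iota$ span a space of dimension at most $K$, and $G_{I,\iota}$ depends on $\iota$ only through $\iota|_I$,*
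3. *$\langle\Omega_\iota,X_x\rangle\le1$ for all $\iota$ and $x$, where $\Omega_\iota=P_\iota+2\sum_IG_{I,\iota}$.*

*Put $F_\iota(x)=\mu(x\circ\iota)P_\iota+\sum_I\nu_I(x\circ\iota)G_{I,\iota}$. If*

$$\Big(\frac Kh+N^{q-1}\Big)\,\ell^{q(q+3)/2}\,\log^q\frac{m\ell}{\epsilon}\le c_q\,\epsilon^{2+q/2}N^q,\tag{4}$$

*then $\mathbb E_x\langle F_\iota(x),X_x\rangle\ge-\epsilon$ for more than half of all placements.*

**Proof:** Let $\eta=\epsilon/4$ and $\Lambda=7\ell^{q-1}$, take $r$ from Lemma 2.1, and put $d=qr$ and $\theta=6\ell\sqrt{d/N}$. Then

$$d=O_q\big(\ell^{(q-1)/2}\epsilon^{-1/2}\log(m\ell/\epsilon)\big).$$

For sufficiently small $c_q$, condition (4) therefore gives $(K/h+N^{q-1})\theta^{2q}\le10^{-8}\epsilon^2$. Since $N\theta^2\ge\ell^2$, we obtain

$$\sqrt{K/h}\;\theta^q\le10^{-4}\epsilon,\qquad\ell\theta\le10^{-4}\epsilon.\tag{5}$$

In particular $\theta\le1$ and $N\ge2\ell$. The first assumption implies $-\Omega_\iota\preceq P_\iota\preceq\Omega_\iota$ and $0\preceq\sum_IG_{I,\iota}\preceq\Omega_\iota$.

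We first show that for every fixed $Y\in\Sigma_d$, at least three quarters of the placements satisfy

$$\mathbb E_x\langle F_\iota(x)+\eta\Omega_\iota,Y(x)\rangle\ge0.\tag{6}$$

Consider the matrix

$$Y^\iota_*=\sum_{T,T'}\langle y_T,y_{T'}\rangle\,Y^\iota_{TT'}.$$

Writing the inner products in coordinates shows that $Y^\iota_*\succeq0$. Hence $\langle P_\iota+\sum_IG_{I,\iota},Y^\iota_*\rangle\ge0$. We compare the terms of this inequality with those of (6).

*The term $P_\iota$.* Let $Z_\iota=Y^\iota_*-\mathbb E_x[\mu(x\circ\iota)Y(x)]$. By (3) and consistency, $Z_\iota$ is a combination of the matrices $Y^\iota_{TT'}$ with $|T\cup T'|\ge q$, with coefficients of modulus at most two. There are $3^i\binom\ell i$ pairs with $|T\cup T'|=i$, and

$$3^i\binom\ell i(4d/N)^{i/2}\le\frac{\theta^i}{i!}.$$

For each fixed placement $\iota_0$, Lemma 3.1 and the triangle inequality give

$$\big(\mathbb E_\iota\langle P_{\iota_0},Z_\iota\rangle^2\big)^{1/2}\le\frac{2}{\sqrt h}\sum_{i\ge q}\frac{\theta^i}{i!}\,\langle\Omega_{\iota_0},\overline Y\rangle\le\frac{2\theta^q}{\sqrt h}\,\langle\Omega_{\iota_0},\overline Y\rangle.\tag{7}$$

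We need a bound at the single point $\iota=\iota_0$, and here the dimension enters. The functions $\iota\mapsto\langle P_{\iota_0},Z_\iota\rangle$ span a space of dimension at most $K$. Take a basis $(f_a)$ of this space which is orthonormal with respect to $\mathbb E_\iota$, and let $\kappa=\sum_af_a^2$. Then $\mathbb E\kappa\le K$, and every $f$ in the space satisfies $f(\iota_0)^2\le\kappa(\iota_0)\,\mathbb Ef^2$.

At least seven eighths of the placements have $\kappa(\iota_0)\le8K$. For these, (7) and (5) yield

$$|\langle P_{\iota_0},Z_{\iota_0}\rangle|\le2\sqrt{8K/h}\;\theta^q\,\langle\Omega_{\iota_0},\overline Y\rangle\le\frac\eta2\langle\Omega_{\iota_0},\overline Y\rangle.\tag{8}$$

*The terms $G_{I,\iota}$.* Fix $I$ and condition on $\iota|_I$, so that $G=G_{I,\iota}$ is fixed. By (3),

$$\langle G,Y^\iota_*\rangle-\mathbb E_x\big[\nu_I(x\circ\iota)\langle G,Y(x)\rangle\big]=\sum_{T,T'}\gamma_{TT'}\langle G,Y^\iota_{TT'}\rangle,\tag{9}$$

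where $\gamma_{TT'}=\langle y_T,y_{T'}\rangle-\mathbb E_p[\nu_I(p)p_Tp_{T'}]$ and $|\gamma_{TT'}|\le5$.

For $f(p)=\sum_{T\subset I}a_Tp_T$ with real coefficients $a_T$, Jensen's inequality gives

$$\Big\|\sum_{T\subset I}a_Ty_T\Big\|^2=\Big\|\mathbb E_p\Big[f(p)\sum_{T\subset I}p_Ty_T\Big]\Big\|^2\le\mathbb E_p\big[f(p)^2\nu_I(p)\big].$$

Thus $(\gamma_{TT'})_{T,T'\subset I}$ is negative semidefinite. The numbers $\langle G,Y^\iota_{TT'}\rangle$ form the Gram matrix of the maps $G^{1/2}R^\iota_T$. Hence the pairs with $T,T'\subset I$ contribute at most zero to (9).

For $i\ge1$ there are at most $16\cdot3^i\binom\ell i$ pairs with $|(T\cup T')\setminus I|=i$. By Lemma 3.1, the remaining part of (9) has conditional root mean square at most

$$80\sum_{i\ge1}\frac{\theta^i}{i!}\,\langle G,\overline Y\rangle\le160\,\theta\,\langle G,\overline Y\rangle.$$

So (9) exceeds $\frac\eta2\langle G,\overline Y\rangle$ with probability at most $(1280\,\theta/\epsilon)^2$. There are at most $\ell^2$ sets $I$, so by (5) the probability that this happens for some $I$ is less than $1/8$. Outside this event, the sum of (9) over all $I$ is at most $\frac\eta2\langle\Omega_\iota,\overline Y\rangle$. Together with (8), this proves (6) for three quarters of the placements.

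*From squares to the family $X_x$.* Let $J$ be the set of placements with $\mathbb E_x\langle F_\iota(x),X_x\rangle<-\epsilon$, and suppose that it contains at least half of all placements. Then every $Y\in\Sigma_d$ satisfies (6) for some $\iota\in J$. By Proposition 2.1 there is a probability vector $g$ on $J$ such that

$$H(x)=\sum_{\iota\in J}g_\iota\big(F_\iota(x)+\eta\Omega_\iota\big)$$

satisfies $\mathbb E_x\langle H(x),Y(x)\rangle\ge0$ for all $Y\in\Sigma_d$.

The degree of $H$ is at most $q$. Let $\Omega=\sum_\iota g_\iota\Omega_\iota$. As $2\ell^{q-1}+16+\eta\le\Lambda$, we have $-\Lambda\Omega\preceq H(x)\preceq\Lambda\Omega$. Lemma 2.1 and the third assumption now give

$$\sum_{\iota\in J}g_\iota\,\mathbb E_x\langle F_\iota(x),X_x\rangle\ge-3\eta-\eta=-\epsilon.$$

This contradicts the definition of $J$. □

The proof builds on earlier work in two places. Pairing dual certificates with the lifts of integral solutions is the factorization viewpoint of [16, 8]. Placing a small instance at a random position and passing to low-degree objects is the strategy of [6, 12]. What we add is the use of the dimension of the span of the certificates, through the classical leverage function $\kappa$. It allows the vectors $y_T$ to be inconsistent on every set of $q$ or more points, whereas the argument of [12] needs a pseudo-distribution whose degree grows with the size of the program.

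### 3.1 Examples of Consistent Vector Systems

We need two systems. The first shows that consistency below three places no restriction on a configuration of unit vectors. The second moves from $+1$ to $-1$ along a path at total cost $O(1/\ell)$.

**Proposition 3.1**

1. *For all unit vectors $v_1,\dots,v_\ell$ there is a system consistent below $3$ with*
$$\mu(p)=1+\sum_{a<b}\langle v_a,v_b\rangle p_ap_b.$$
2. *Put $p_0=1$, $p_{\ell+1}=-1$ and $I_a=\{a,a+1\}\cap[\ell]$ for $0\le a\le\ell$. There is a system consistent below $2$ with $\nu_{I_a}(p)\le\pi^2/(\ell+1)^2$ whenever $p_a\ne p_{a+1}$.*

**Proof:** For the first part take orthonormal vectors $y_\emptyset,y'$ which are orthogonal to all $v_a$. Let

$$y_{\{a\}}=v_a,\qquad y_{\{a,b\}}=\langle v_a,v_b\rangle\,y_\emptyset+\sqrt{1-\langle v_a,v_b\rangle^2}\;y',$$

and let all other vectors be zero. The vectors with $|T|\le2$ have norm one. Moreover $\langle y_{\{a\}},y_{\{b\}}\rangle=\langle y_{\{a,b\}},y_\emptyset\rangle$ and $\langle y_{\{a,b\}},y_{\{a\}}\rangle=0=\langle y_{\{b\}},y_\emptyset\rangle$. These are all the non-trivial conditions.

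For the second part let $v_a$ be the unit vector in the plane at angle $\pi a/(\ell+1)$, so that $v_{\ell+1}=-v_0$. Put $y_\emptyset=v_0$, $y_{\{a\}}=v_a$ for $a\in[\ell]$, and $y_{\{a,a+1\}}=v_0$ for $1\le a<\ell$. All other vectors are zero. Consistency below two only requires $\|y_{\{a\}}\|=1$. If $p_a\ne p_{a+1}$, then

$$\sum_{T\subset I_a}p_Ty_T=\pm(v_a-v_{a+1}),$$

also for $a=0$ and $a=\ell$. The norm of this vector is at most $\pi/(\ell+1)$. □

## 4 Lower Bounds for Relaxations of Balanced Graph Cuts

We apply Theorem 3.1 with $q=3$ to relaxations which serve all vertex weights, and with $q=2$ to relaxations designed for a single balancing function.

### 4.1 General Vertex Weights

**Definition 4.1** *A **relaxation of the cut cone** of order $m$ with $k$ constraints is a cone*

$$\mathcal C=\Big\{\big(\langle M_{ij},X\rangle\big)_{i<j}\ \Big|\ X\succeq0,\ \langle C_a,X\rangle=0,\ a=1,\dots,k\Big\}$$

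*which contains $\chi_A$ for all $A\subset V$. The symmetric $m\times m$ matrices $M_{ij}$ and $C_a$ are otherwise arbitrary.*

As in [11], vertex weights $e_i\ge0$ define $\mathrm{vol}(A)=\sum_{i\in A}e_i$. For the balancing function $\hat S(A)=\mathrm{vol}(A)\mathrm{vol}(\overline A)/\mathrm{vol}(V)$, the cone gives the bound

$$\lambda_{\mathcal C}(W)=\inf\Big\{\langle W,z\rangle\ \Big|\ z\in\mathcal C,\ \sum_{i<j}e_ie_jz_{ij}=\mathrm{vol}(V)\Big\}\le\phi^*(W).$$

The normalized cut is the case $e_i=\sum_jw_{ij}$. The cone of squared Euclidean distances has $k=0$ and gives the spectral relaxation. The cone of metrics gives [13], and the intersection of the two cones gives [2].

The next theorem says that with substantially fewer than $n^3$ constraints, the cone cannot exclude a given small configuration of unit vectors from most positions.

**Theorem 4.1** *There is an absolute constant $c>0$ with the following property. Let $\mathcal C$ be a relaxation of the cut cone of order $m$ with $k$ constraints. Let $\ell\ge4$ and $0<\epsilon\le1$ satisfy*

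$$(k+n^2)\,\ell^9\log^3(m\ell/\epsilon)\le c\,\epsilon^{7/2}n^3,$$

*and let $v_1,\dots,v_\ell$ be unit vectors. Then for more than half of the injective maps $\iota:[\ell]\to V$ there is $z\in\mathcal C$ with*

$$\Big|z_{\iota(a)\iota(b)}-\tfrac14\|v_a-v_b\|^2\Big|\le\epsilon\qquad\text{for all }a<b.$$

**Proof:** For $x\in\{\pm1\}^V$ choose a feasible $X_x$ with $\langle M_{ij},X_x\rangle=(1-x_ix_j)/2$. Compress the program to these points, which can only shrink $\mathcal C$. Let $z^*_{ab}=\frac14\|v_a-v_b\|^2$, and call $\iota$ *bad* if the required $z$ does not exist.

For a bad $\iota$, the projection of $\mathcal C$ to the pairs in the image of $\iota$ misses the cube of radius $\epsilon$ around $z^*$. Separation gives a vector $g^\iota$ with $\|g^\iota\|_1=1$ such that

$$\sum_{a<b}g^\iota_{ab}z_{\iota(a)\iota(b)}\ge0\quad\text{for all }z\in\mathcal C,\qquad\langle g^\iota,z^*\rangle\le-\epsilon.$$

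By Proposition 2.1 there is a matrix $C^\iota$ in the span of $C_1,\dots,C_k$ such that

$$P_\iota=\sum_{a<b}g^\iota_{ab}M_{\iota(a)\iota(b)}-C^\iota\succeq0.$$

Put $P_\iota=0$ for all other maps, and let all $G_{I,\iota}$ be zero. The $P_\iota$ span a space of dimension at most $k+\binom n2$. For bad $\iota$ we have

$$\langle P_\iota,X_x\rangle=\sum_{a<b}g^\iota_{ab}\,\frac{1-x_{\iota(a)}x_{\iota(b)}}2\le1.$$

With the first system of Proposition 3.1, this gives

$$\mathbb E_x\langle F_\iota(x),X_x\rangle=\sum_{a<b}g^\iota_{ab}\,\frac{1-\langle v_a,v_b\rangle}2=\langle g^\iota,z^*\rangle\le-\epsilon.$$

Theorem 3.1 with $q=3$, $h=1$, $N=n$ and accuracy $\epsilon/2$ shows that fewer than half of the maps are bad. □

**Theorem 4.2** *Let $\mathcal C$ be a relaxation of the cut cone of order $m$ with $k$ constraints, where $n\ge2$. Let $\alpha\ge1$, and suppose that $\lambda_{\mathcal C}(W)\ge\phi^*(W)/\alpha$ holds for the normalized cut of every weighted tree on $V$. Then, with an absolute constant $c'>0$,*

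$$\alpha^{16}\,(k+n^2)\,\log^3(mn)\ge c'n^3.$$

**Proof:** Let $\ell=\lfloor88\alpha\rfloor+1$ and $\epsilon=\ell^{-2}$. Suppose that the claim fails for a sufficiently small $c'$. Then $\ell\le n$, so $\log(m\ell/\epsilon)\le3\log(mn)$, and the condition of Theorem 4.1 holds.

Apply that theorem to $\ell$ equally spaced points $v_a$ on the unit circle, and let $\iota$ and $z$ be as in its conclusion. These points satisfy

$$\tfrac14\|v_a-v_{a+1}\|^2=\sin^2(\pi/\ell)<\frac{10}{\ell^2},\qquad\sum_{a<b}\tfrac14\|v_a-v_b\|^2=\frac{\ell^2}4.$$

Let $W$ consist of the path $\iota(1),\dots,\iota(\ell)$ with unit weights, with every other vertex attached to $\iota(1)$ by an edge of weight $\zeta$. For $\zeta=0$ the path vertices have degree one or two, and therefore

$$\langle W,z\rangle<\frac{11}\ell,\qquad\sum_{i<j}e_ie_jz_{ij}\ge\frac{\ell^2}4-4\binom\ell2\epsilon>\frac{\ell^2}8,\qquad\mathrm{vol}(V)<2\ell.$$

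The strict inequalities persist for small $\zeta>0$, and then $W$ is a weighted tree. Rescaling $z$ gives $\lambda_{\mathcal C}(W)<176/\ell^2$.

A partition which splits the path has cut at least one and $\hat S(A)\le\mathrm{vol}(V)/4<\ell/2$. In any other partition, one side consists of attached leaves. Its cut equals its volume, which is at least $\hat S(A)$. Hence $\phi^*(W)\ge2/\ell$. It follows that $\alpha>\ell/88$, contradicting the choice of $\ell$. □

### 4.2 A Fixed Balancing Function

The trees above have almost all of their volume on a short path, and a program which knew the vertex weights in advance could exploit this. We now let the program depend arbitrarily on the balancing function. It may also know a set $E$ of pairs which contains all edges of the graph.

**Definition 4.2** *Let $0<\beta\le1/2$. A symmetric set function $\hat S$ is **$\beta$-balancing around $B\subset V$** if $0\le\hat S(A)\le\min\{|A|,|\overline A|\}$ for all $A$, and $\hat S(A)\ge\beta n$ whenever $|A\triangle B|\le\beta n$.*

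For $n\ge4$, the balancing functions $\min\{|A|,|\overline A|\}$ of the Cheeger cut and $|A||\overline A|/n$ of the ratio cut are $\frac18$-balancing around any set of size $\lfloor n/2\rfloor$. After rescaling, the truncated Cheeger, hard balanced and hard Cheeger functions of [11] also satisfy the definition with constant $\beta$ for large $n$. Here the vertex weights are one and the size threshold is a fixed fraction of $n$ in $(0,1/2)$.

Fix $s\in B$, $t\in\overline B$ and a divisor $D$ of $n$, and partition $V$ into groups of size $D$. Let $E$ consist of all pairs inside a group and all pairs containing $s$ or $t$. Then $|E|=\Theta(nD)$, and $D=n$ gives all pairs.

**Theorem 4.3** *Let $\hat S$ be $\beta$-balancing around $B$, and let $E$ be as above. Consider a program of order $m$ with $k$ constraints,*

$$\lambda(W)=\inf\{\langle M(W),X\rangle\mid X\succeq0,\ \langle C_a,X\rangle=b_a,\ a=1,\dots,k\},\qquad M(W)=\sum_{ij\in E}w_{ij}M_{ij},$$

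*where $M_{ij}$, $C_a$ and $b_a$ do not depend on $W$. Let $\alpha\ge1$, and suppose that $\phi^*(W)/\alpha\le\lambda(W)\le\phi^*(W)$ for all $W\in\mathbb R_+^E$. Then, with $c_\beta>0$ depending only on $\beta$,*

$$\alpha^{13}\,(k+n)\,\log^2(mn)\ge c_\beta|E|.$$

**Proof:** Put

$$\ell=\lfloor10\alpha/\beta\rfloor+1,\qquad\epsilon=\ell^{-2},\qquad h=n/D,\qquad N=\lfloor\beta D/\ell\rfloor.$$

If the claim fails, then $(k+n)\ell^{13}\log^2(mn)\le c''nD$, where $c''$ can be made arbitrarily small by the choice of $c_\beta$. This implies $\ell\le n$ and $N\ge\beta D/(2\ell)$. Moreover,

$$(k/h+N)\,\ell^5\log^2(m\ell^3)\le9c''D^2\ell^{-8}\le c_2\,\epsilon^3N^2.$$

So (4) holds with $q=2$ and $K=k$.

*The graphs.* From each group choose a block of $N$ vertices different from $s$ and $t$. Let $\mathcal N$ be the union of the blocks, so that $|\mathcal N|\le\beta n/\ell$.

The graph $W_\emptyset$ joins $s$ to the other vertices of $B\setminus\mathcal N$, and $t$ to the other vertices of $\overline B\setminus\mathcal N$, with unit weights. It also joins every vertex of $\mathcal N$ to $s$ with weight $1/n$.

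For a placement $\iota$ set $\iota(0)=s$ and $\iota(\ell+1)=t$. With the sets $I_a$ of Proposition 3.1, let $W_{I_a,\iota}$ be the single edge from $\iota(a)$ to $\iota(a+1)$ with unit weight. Put $W_{\emptyset,\iota}=W_\emptyset$ and

$$W_\iota=\sum_{I\in\mathcal I}W_{I,\iota},\qquad\mathcal I=\{\emptyset,I_0,\dots,I_\ell\}.$$

In $W_\iota$, a partition which splits $V\setminus\mathcal N$ has cut at least one. Any other partition has a side $A\subset\mathcal N$ and cut at least $|A|/n$. Hence $\phi^*(W_\iota)\ge1/n$.

*The feasible points.* For $x\in\{\pm1\}^{\mathcal N}$ let $A_x=(B\setminus\mathcal N)\cup\{i\in\mathcal N\mid x_i=1\}$. Then $\hat S(A_x)\ge\beta n$. For every $\zeta>0$ there is a feasible $X'_x$ with

$$\beta n\,\langle M_{ij},X'_x\rangle\le\chi_{A_x}(i,j)+\zeta\qquad\text{for all }ij\in E.\tag{10}$$

Otherwise Proposition 2.1 would give a probability vector $W$ on $E$ with

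$$\lambda(W)\ge\frac{\langle W,\chi_{A_x}\rangle+\zeta}{\beta n}>\phi^*(W).$$

We take $\zeta$ small enough for the estimates below. The points $X'_x$ are non-zero because $\lambda(W_\iota)>0$. Compress the program to them, and call its new value $\lambda'$. Then $\lambda'(W)\ge\lambda(W)\ge0$ for all $W\in\mathbb R_+^E$.

*The certificates.* By Proposition 2.1, for every such $W$ there is $C(W)$ in the span of the $C_a$ with $M(W)-C(W)\succeq0$ and $\langle C(W),X\rangle=\lambda'(W)$ for all feasible $X$. Define

$$G_{I,\iota}=M(W_{I,\iota})-C(W_{I,\iota})\quad(I\in\mathcal I),\qquad P_\iota=\sum_{I\in\mathcal I}C(W_{I,\iota})-C(W_\iota),$$

and let $G_{I,\iota}=0$ for $I\notin\mathcal I$. Since $P_\iota+\sum_IG_{I,\iota}=M(W_\iota)-C(W_\iota)$, the first two assumptions of Theorem 3.1 hold with $K=k$.

The cut of $A_x$ is at most $1/\ell$ in $W_\emptyset$ and at most $\ell+1$ on the path. By (10) and $\lambda'\ge0$,

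$$\beta n\,\langle\Omega_\iota,X'_x\rangle\le2\beta n\,\langle M(W_\iota),X'_x\rangle\le2(\ell+2)\le3\ell.$$

Thus the third assumption holds for $X_x=\beta nX'_x/(3\ell)$. With the second system of Proposition 3.1, Theorem 3.1 gives a placement with

$$\beta n\,\mathbb E_x\langle F_\iota(x),X'_x\rangle\ge-3/\ell.\tag{11}$$

*The contradiction.* The quantity $\langle P_\iota,X'_x\rangle=\sum_{I\in\mathcal I}\lambda'(W_{I,\iota})-\lambda'(W_\iota)$ does not depend on $x$. Using $\mathbb E\mu=1$, $\mathbb E\nu_I\ge1$ and $\lambda'\ge0$, we obtain

$$\mathbb E_x\langle F_\iota(x),X'_x\rangle\le-\lambda'(W_\iota)+\sum_{I\in\mathcal I}\mathbb E_x\big[\nu_I(x\circ\iota)\,\langle M(W_{I,\iota}),X'_x\rangle\big].$$

Multiply by $\beta n$ and apply (10). Each path edge is cut with probability $1/2$, and then its factor $\nu_I$ is at most $\pi^2/(\ell+1)^2$. So the path contributes at most $5/\ell$. As $\nu_\emptyset=1$, the graph $W_\emptyset$ contributes at most $1/\ell$. The terms with $\zeta$ contribute at most $1/\ell$ for small $\zeta$.

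Since $\lambda'(W_\iota)\ge1/(\alpha n)$, comparison with (11) gives $-3/\ell\le-\beta/\alpha+7/\ell$. Hence $\ell\le10\alpha/\beta$, contradicting the choice of $\ell$. □

Theorem 4.3 covers eigenvalue bounds with an optimized diagonal, in the style of Donath and Hoffman [7], which have $O(n)$ constraints. It also covers moment relaxations of degree $n^{o(1)}$ in which one keeps only $n^{2-\delta}$ fixed linear combinations of the constraints. The set $E$ can be sparse. For $D=n^{\Omega(1)}$ and $m=\exp(n^{o(1)})$, a subpolynomial gap still requires $|E|^{1-o(1)}$ constraints.

Both lower bounds need the constraints to be independent of the edge weights, since otherwise a single constraint could prescribe the correct value. They therefore do not limit methods which select constraints after seeing the graph, such as the primal-dual algorithm of [1].

## 5 Sharpness of the Bounds

We first show that the gap in Theorem 4.2 is of the right form, namely a power of $n^3/k$.

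**Proposition 5.1** *For every integer $1\le g\le n$ there is a relaxation of the cut cone of polynomial order with $O(n^3/g)$ constraints such that $\phi^*(W)\le O(g\log n)\,\lambda_{\mathcal C}(W)$ for all edge and vertex weights.*

**Proof:** Partition $V$ into $g$ groups of size at most $\lceil n/g\rceil$. Let $\mathcal C$ consist of the squared Euclidean distances $z$ which satisfy the triangle inequalities on every triple with at least two vertices in one group. There are $O(n^3/g)$ such triples.

Let $z\in\mathcal C$. We claim that a walk $i_0,\dots,i_r$ which meets at most $a$ groups satisfies

$$z_{i_0i_r}\le2a\sum_{b=1}^rz_{i_{b-1}i_b}.$$

We use induction on $a$. Cut the walk at every visit to the group of $i_0$. Each piece starts in that group, so the triangle inequality holds for $i_0$ and the two ends of the piece. It therefore suffices to prove the bound for one piece.

This is trivial for a single step, which also settles the case $a=1$. Otherwise let $z'$ and $z''$ be the lengths of the first and last step, and let $L$ be the total length of the other steps. The interior of the piece meets at most $a-1$ groups. As $\sqrt z$ satisfies the triangle inequality, the value of $z$ on the ends of the piece is at most

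$$\Big(\sqrt{z'}+\sqrt{2(a-1)L}+\sqrt{z''}\Big)^2\le2a\,(z'+L+z'').$$

This proves the claim.

Consequently, the shortest path metric $\varrho$ for the edge lengths $z$ satisfies $\varrho\le z\le2g\varrho$. By Bourgain's theorem [4, 14], there is a non-negative combination $\xi$ of cut vectors with $\xi\le\varrho\le O(\log n)\,\xi$. Hence

$$\langle W,z\rangle\ge\langle W,\xi\rangle\ge\phi^*(W)\sum_{i<j}\frac{e_ie_j\xi_{ij}}{\mathrm{vol}(V)}\ge\frac{\phi^*(W)}{O(g\log n)}\sum_{i<j}\frac{e_ie_jz_{ij}}{\mathrm{vol}(V)}.\qquad\square$$

For fixed $0<\delta\le1$, the best gap of a relaxation of the cut cone with $O(n^{3-\delta})$ constraints and order $\exp(n^{o(1)})$ thus lies between $n^{\delta/16-o(1)}$ and $O(n^\delta\log n)$.

Next we show that the right-hand side of Theorem 4.3 cannot be raised, up to logarithmic factors, for the class of Definition 4.2.

**Proposition 5.2** *Let $|B|=n/2$ and $\sigma=\mathbf 1_B-\mathbf 1_{\overline B}$. The function $\hat S(A)=|\langle\sigma,\mathbf 1_A\rangle|$ is $\frac14$-balancing around $B$. It has a program as in Theorem 4.3 with $\alpha=1$, $k=|E|+1$ and $m=2n+2|E|$.*

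**Proof:** The first claim follows from $\langle\sigma,\mathbf 1\rangle=0$ and $\langle\sigma,\mathbf 1_A\rangle=n/2-|A\triangle B|$.

Theorem 3.1 of [11] states that $\phi^*(W)=\inf_f\sum_{i<j}w_{ij}|f_i-f_j|/S(f)$ whenever $\hat S(A)=S(\mathbf 1_A)$ for a function $S$ which is convex, even, positively one-homogeneous and invariant under the addition of constants. For $S(f)=|\langle\sigma,f\rangle|$ this gives

$$\phi^*(W)=\min\Big\{\sum_{ij\in E}w_{ij}(u^+_{ij}+u^-_{ij})\ \Big|\ u^\pm\ge0,\ f_i-f_j=u^+_{ij}-u^-_{ij},\ \langle\sigma,f\rangle=1\Big\}.$$

Writing $f$ as a difference of two non-negative vectors yields the stated order. □

The vector $\sigma$ is a subgradient of the Cheeger balancing term $\|f-\mathrm{median}(f)\mathbf 1\|_1$ at $\mathbf 1_B$. With this subgradient, the RatioDCA stops at $\mathbf 1_B$ exactly when the value of the above program is at least the Cheeger ratio of $B$. The formulation by total variation therefore has an essentially optimal number of constraints for this convex problem. This remains true when the competing programs may have order $\exp(n^{o(1)})$ and gap $n^{o(1)}$.

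| Problem | The program may depend on | Necessary | Sufficient |
|---|---|---|---|
| Normalized cut, via the cut cone | $n$ (for the cone) | $n^{3-o(1)}$ | $O(n^3)$ [2] |
| Linearized Cheeger cut | $n$ and $\hat S$ | $n^{2-o(1)}$ | $\binom n2+1$ |
| Cheeger or ratio cut, unit vertex weights | $n$ and $\hat S$ | $n^{2-o(1)}$ | $O(n^3)$ [2] |

Table 1: Number of constraints for a gap $n^{o(1)}$ on all weighted graphs, for programs of order $\exp(n^{o(1)})$. The lower bounds are Theorems 4.2 and 4.3.

Table 1 summarizes the results. The exponents match in the first two rows. In the last row we have not determined the threshold between $n^2$ and $n^3$. We also do not claim that the exponents $16$ and $13$ are optimal.
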